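\documentclass[reprint,aps,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{Linear Lateral Predictive Coding at High Temperature Condenses into at Most Two Modes and Is Hard to Optimize}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In linear lateral predictive coding the synaptic weights minimize a free energy, in which a temperature $T$ weighs information against a quadratic energy cost. We analyze the high-temperature phase rigorously for any number $N$ of units and any nonsingular input correlation matrix. Above an explicit temperature $T^*$, at most two output modes of an optimal network can be strongly suppressed, and the ideal-gas law holds with relative error $O(\sqrt{\ln N/N})$. Both bounds are sharp. The remaining results assume inputs of unit variance. For each $T>2$ we determine the minimum free energy up to a constant independent of $N$ and of the correlations: it is governed by the strong polarization constant of the inputs. Large networks with translation-invariant inputs of bounded spectrum condense discontinuously just above $T^*$, leaving a metastable branch with extensive excess free energy. There are at least $2^{N-1}$ local minima for every input if $T\geq 36$, and for large networks with well-conditioned inputs if $T>2$. At each fixed temperature, for inputs with $T^*<T$, the minimum free energy can be located in polynomial time within an interval of length $(T/2)\ln N+O(1)$, and improving the coefficient $T/2$ is NP-hard.
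\end{abstract}

\maketitle

\subsection{Introduction}

Neurons of one layer can save energy by predicting and subtracting one another's inputs~\cite{Srinivasan,Revisited}. Huang, Zhou, Huang and Zhou~\cite{Source} formulated this lateral predictive coding (LPC) as a problem of statistical physics, with a temperature $T$ that sets the value of transmitted information~\cite{Bell} relative to energy. For uniformly correlated inputs they found the temperature below which the permutation-symmetric weight matrix loses local stability. In an interval beneath it they derived the ideal-gas law $E=(N/2)T$, and at lower temperatures they observed discontinuous transitions numerically for $N\leq 10$. They left two questions open. What do optimal networks look like for heterogeneous inputs? Do competing free-energy minima prevent a network from acquiring its optimal weights gradually?

Later work turned to an $L_1$ energy and non-Gaussian features~\cite{Feature}, and to response times and modular wiring~\cite{Response}. Simulated annealing again revealed many local minima. To our knowledge the global optimum above the ideal-gas interval has not been determined for general inputs, and no bound is known on the number of minima or on the complexity of the optimization.

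Here we address both questions in the high-temperature phase, called $\alpha$ in Ref.~\cite{Source}. This phase turns out to be governed by condensation. A network without self-connections cannot give every output mode the thermal energy $T/2$ once $T$ is large. We prove that an optimal network then sacrifices at most two modes and keeps almost all the others near equipartition, whatever the input. The price of the sacrifice is given by a geometric quantity from the strong polarization problem of Ball and Frenkel, recently solved by Mart\'inez and Ortega-Moreno~\cite{Polarization}. From this picture we obtain new discontinuous transitions, exponentially many local minima and a sharp computational threshold. All proofs are in the Supplementary Information.

\subsection{Model and free energy}

We use the model of Ref.~\cite{Source}. There are $N\geq2$ units, with states $x$, inputs $s$ and dynamics $\dot x=s-Ax$. Here $A=I+W$, and the weight matrix $W$ has zero diagonal. A positive weight $w_{ij}$ is inhibitory. The network must be \emph{stable}, meaning that all eigenvalues of $A$ have positive real part (we impose no numerical margin). The input correlation matrix $C=\langle ss^\top\rangle$ is positive definite, with eigenvalues $\lambda_1\geq\dots\geq\lambda_N$. The steady output has correlation matrix $M=A^{-1}CA^{-\top}$, whose eigenvalues $\epsilon_1\leq\dots\leq\epsilon_N$ are the energies of the output modes. A stable network is \emph{optimal} if it minimizes
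\begin{equation}
F=E-TS,\qquad E=\Tr M,\qquad S=-\ln\det A .
\end{equation}

Put $t=\sqrt{T/2}$ and $Y=tC^{-1/2}A$. The singular values $y_1\geq\dots\geq y_N$ of $Y$ satisfy $\epsilon_j=t^2/y_j^2$, and therefore
\begin{equation}
F=\frac T2\Bigl[N+\ln\det\frac{2C}{T}\Bigr]+T\Delta,\qquad
\Delta=\sum_{j=1}^N\psi(y_j),\qquad
\psi(y)=\ln y+\frac1{2y^2}-\frac12 .
\label{eq:Delta}
\end{equation}
The first term is the ideal-gas free energy. The excess $\Delta\geq0$ is the relative entropy of the centered Gaussian law with covariance $C$ with respect to the network's internal model, which has covariance $t^2AA^\top$. We write $F_{\min}$ and $\Delta_{\min}$ for the optimal values. The letter $K$ denotes a positive constant that may change from line to line and never depends on $N$ or $C$, except through the stated parameters.

\subsection{Reciprocity and two-mode condensation}

Define $T^*=2t_*^2$ by
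\begin{equation}
t_*=\inf_{H}\ \max_i\ \frac{[(HCH)^{1/2}]_{ii}}{h_i},
\label{eq:tstar}
\end{equation}
where $H$ runs over diagonal matrices with entries $h_i>0$. Taking $H=I$ shows that $T^*\leq2\max_i c_{ii}$. If $C^{1/2}$ has constant diagonal, then $t_*=N^{-1}\sum_j\sqrt{\lambda_j}$. For \emph{uniform} inputs ($c_{ii}=1$, $c_{ij}=c$) with $N\geq3$, this makes $T^*$ the reciprocity-breaking temperature of Ref.~\cite{Source}.

\begin{theorem}\label{th:rec}
Let $C$ be positive definite and $T>T^*$. Optimal networks exist. Each of them has $\epsilon_j<T/2$ for all $j$, and
\begin{equation}
w_{ij}=-\frac{\langle x_ix_j\rangle}{T/2-\langle x_i^2\rangle}\qquad(i\neq j).
\label{eq:rec}
\end{equation}
If $T\leq T^*$, no stable stationary point of $F$ has $\langle x_i^2\rangle<T/2$ for all $i$.
\end{theorem}

Thus $T>T^*$ is the extension of the phase $\alpha$ to arbitrary inputs. Throughout it the weights are reciprocal up to one positive factor per unit. Our first main result describes the output spectrum in the whole phase, with absolute constants.

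\begin{theorem}\label{th:two}
Let $C$ be positive definite and $T>T^*$. Every optimal network satisfies
\begin{equation}
\sum_{j=3}^{k}\psi(y_j)\leq 2\ln k+5\qquad(3\leq k\leq N).
\label{eq:two}
\end{equation}
In particular $\epsilon_j\geq e^{-16}\,T/2$ for all $j\geq3$, and
\begin{equation}
0<N-\frac{2E}{T}\leq 2+\sqrt{N(8\ln N+20)} .
\label{eq:gas}
\end{equation}
There is no universal positive lower bound on $\epsilon_2/T$.
\end{theorem}

We call a mode \emph{condensed} if $\epsilon_j/T\to0$ along a sequence of optimal networks. Two modes can condense, but never three. By Eq.~(\ref{eq:two}) the $k$th mode is within relative distance $O(\sqrt{\ln k/k})$ of equipartition, however large the network is. The ideal-gas law is never exact above $T^*$, yet it holds to leading order in $N$ at all these temperatures. Theorem~\ref{th:jump} will show that the order $\sqrt{N\ln N}$ in Eq.~(\ref{eq:gas}) is attained.

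\subsection{The minimum free energy}

From here on the inputs have unit variance, $c_{ii}=1$, so that $T^*\leq2$. The columns $u_i$ of $C^{1/2}$ are then unit vectors. Their strong polarization constant is
\begin{equation}
\PP=\min_{\|v\|=1}\sum_{i=1}^N\frac1{(u_i\cdot v)^2}
=\min_{a}\ \bigl(a^\top C^{-1}a\bigr)\sum_{i=1}^N\frac1{a_i^2}.
\label{eq:P}
\end{equation}
The number $u_i\cdot v$ is the correlation between $s_i$ and the normalized feature $v^\top C^{-1/2}s$. So $\PP$ is small when a single feature is appreciably correlated, positively or negatively, with every input. One has
\begin{equation}
N\leq N^2/\lambda_1\leq\PP\leq N^2 .
\label{eq:Prange}
\end{equation}
The lower bound follows from the Cauchy--Schwarz inequality. The upper bound is the strong polarization inequality~\cite{Polarization}; see also Ref.~\cite{Ambrus}.

\begin{theorem}\label{th:free}
Let $c_{ii}=1$.

(a) For every $T_0>2$ there is $K$ such that, for all $N$, all $C$ and all $T\geq T_0$,
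\begin{equation}
\biggl|F_{\min}-\frac T2\Bigl[N-1+\ln\det\frac{2C}T+\ln\frac{T\PP}{2}\Bigr]\biggr|\leq K\sqrt T .
\label{eq:free}
\end{equation}

(b) Let $T>T^*$ and $0<\rho<t$. If all the $u_i$ lie within distance $\rho$ of a subspace of dimension $r$, then
\begin{equation}
-2\ln(r+1)-K\leq\Delta_{\min}-\tfrac12\ln\PP\leq K,\qquad K=K(T,\rho).
\label{eq:factor}
\end{equation}
\end{theorem}

This is our second main result. It evaluates a nonconvex problem in $N(N-1)$ weights with an error that does not grow with $N$, and it needs no assumption on the spectrum of $C$. At fixed $T>2$ the best internal model misses the input law by between $\frac12\ln N$ and $\ln N$ in relative entropy, up to a constant.

Part (b) reaches below $T=2$ when regression on $r$ features leaves each input with variance at most $\rho^2$. Uniform inputs with $0<c<1$ have $r=1$, $\rho^2=1-c$ and $\PP=N^2/\lambda_1$. For them $\Delta_{\min}=\frac12\ln N+O(1)$ at every fixed $T>2(1-c)$, which is the whole phase $\alpha$ in the large-$N$ limit.

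\subsection{Discontinuous phase transitions}

Call the inputs \emph{homogeneous} if $C$ is invariant under a transitive group of permutations of the units, as for translation-invariant inputs on a ring or a torus. Write $\tau=t-t_*$.

\begin{theorem}\label{th:jump}
Fix $\kappa$, and consider homogeneous inputs with $c_{ii}=1$ and $\lambda_1\leq\kappa$.

(a) For $0<\tau\leq1/(6\sqrt\kappa)$ there is a continuous branch of strict local minima of $F$, with symmetric weights, which starts from the ideal-gas network $A=C^{1/2}/t_*$. On this branch
\begin{equation}
F-F_{\min}\geq T\bigl[N\tau^2/3-\ln(1+N\tau)\bigr].
\label{eq:gap}
\end{equation}

(b) For large $N$ the branch is optimal immediately above $T^*$, and the optimal energy jumps by $\delta E$ at a temperature $T_d$, where
\begin{equation}
T_d-T^*=(2+o(1))\sqrt{\frac{T^*\ln N}{N}},\qquad
\delta E=\bigl(\tfrac12+o(1)\bigr)(T^*)^{3/2}\sqrt{N\ln N}.
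\label{eq:jump}
\end{equation}
At $T_d$ the branch coexists with an optimal network that has exactly one condensed mode.
\end{theorem}

A network that tracks its local minimum while $T$ rises therefore misses the transition. At a fixed small $\tau$ its free energy is too high by an amount proportional to $N$. The mechanism is analogous to droplet formation~\cite{Droplet} and to the onset of condensation in zero-range processes, where the scale $\sqrt{N\ln N}$ also appears~\cite{ZeroRange}.

Uniform inputs with fixed $c>0$ have unbounded $\lambda_1$. For them the transition ends at a critical correlation.

\begin{theorem}\label{th:uniform}
For uniform inputs with $0<c<1$, a permutation-symmetric network is globally optimal at every $T>T^*$. For fixed $c$ and large $N$, the optimal energy has a jump in $(T^*,\infty)$ if $c<1/25$, and it is continuous there if $c>1/25$.
\end{theorem}

This confirms the symmetric solution of Ref.~\cite{Source} globally. It also shows that the phase $\alpha$ contains a transition of liquid--gas type.

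\subsection{Local minima and computational hardness}

The function in Eq.~(\ref{eq:P}) diverges when an amplitude $a_i$ changes sign, so it has a minimum in every orthant. For $\sigma\in\{\pm1\}^N$ let $\PP_\sigma$ be its minimum subject to $\sigma_ia_i>0$ for all $i$. Such a structure of one critical point per orthant is familiar for the product $\prod_i u_i\cdot v$~\cite{Leung,Polarization}. The free energy has no such divergences, but the minima survive.

\begin{theorem}\label{th:minima}
Let $c_{ii}=1$. Suppose that $T\geq36$, or that $T>2$ and $N\lambda_N$ exceeds a constant depending only on $T$. Then $F$ has at least $2^{N-1}$ local minima among stable networks. For each pair $\pm\sigma$ there is one at which $\epsilon_1$ is simple, its eigenvector has signs $\pm\sigma$, and
\begin{equation}
\bigl|\Delta-\tfrac12\ln\PP_\sigma\bigr|\leq K(T).
\label{eq:local}
\end{equation}
If $T\geq36$, every weight $w_{ij}$ ($i\neq j$) of this network has sign $\sigma_i\sigma_j$.
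\end{theorem}

At $T\geq36$, then, every division of the units into two camps supports a local optimum, with inhibition inside each camp and excitation between them. A similar pattern was seen numerically at high entropy in the $L_1$ model~\cite{Feature}. The theorem also covers large networks with uniform inputs, for fixed $0<c<1$ and $T>2$. There, all but an exponentially small fraction of these minima lie at least $(T/2)\ln N-O(1)$ above the optimum.

The same amount is the exact limit of efficient computation.

\begin{theorem}\label{th:hard}
Fix any rational $T>0$, and consider rational positive definite matrices $C$ with $c_{ii}=1$ and $T^*<T$.

(a) An interval of length $(T/2)\ln N+K(T)$ containing $F_{\min}$ can be computed in deterministic polynomial time.

(b) For every $0<\zeta<1$ it is NP-hard to compute such an interval of length $(1-\zeta)(T/2)\ln N$. Hence it is NP-hard to find a network whose free energy is within this amount of $F_{\min}$.
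\end{theorem}

\subsection{Discussion}

Two properties of the cost $\psi$ underlie these results. It is quadratic near equipartition, so small deviations are best shared among many modes. It is logarithmic far from equipartition, so a large deviation is best concentrated. The condensed mode must then carry a sign at every unit, and choosing these signs is a combinatorial problem.

The concern about gradual learning raised in Ref.~\cite{Source} is thus justified already at high temperature, and on two different scales. The metastable branch of Theorem~\ref{th:jump} costs an extensive free energy, but a single rank-one change of the whitened weights $Y$ is the essential step needed to escape it. The obstruction of Theorem~\ref{th:hard} costs only order $\ln N$, but in the worst case it binds every polynomial-time algorithm unless $\mathrm{P}=\mathrm{NP}$.

We have not analyzed any particular Hebbian rule. Our theorems also say nothing about the optimum for $T\leq T^*$, where the stability constraint can become active. It would be interesting to know whether the two-mode bound persists for the $L_1$ energy with non-Gaussian inputs.

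\clearpage

\begin{center}
\textbf{Supplementary Information}
\end{center}

\subsection{Notation and basic inequalities}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_*$ for the sum of singular values, and $e_i$ for the coordinate vectors. Singular value decompositions are written $Y=\sum_jy_jp_jq_j^\top$. For general $C$, let $u_i$ be the $i$th column of $C^{1/2}$ normalized to unit length.

Call $Y$ \emph{feasible} if $(C^{1/2}Y)_{ii}=t$ for all $i$. This says that $A$ has unit diagonal, and it does not require stability or invertibility. It fixes the $N$ numbers $u_i\cdot Ye_i$, which equal $t$ when $c_{ii}=1$.

We have $\psi'=y^{-1}-y^{-3}$ and $\psi''=3y^{-4}-y^{-2}$. So $\psi$ is strictly convex on $(0,\sqrt3]$ and strictly concave on $[\sqrt3,\infty)$. For $y\geq1$,
\begin{equation}
\psi''\leq2,\qquad \ln y-\tfrac12\leq\psi(y)\leq\ln y,\qquad \psi(y)\geq\tfrac14(1-y^{-2})^2 .
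\label{eq:psi}
\end{equation}
Let $\psi_+(y)=\psi(\max\{1,|y|\})$ and $\Delta_+=\sum_j\psi_+(y_j)\leq\Delta$.

We use three standard facts~\cite{Lewis,Horn}.
\begin{enumerate}
\item Let $\phi$ be even. If $\phi$ is convex, so is $Y\mapsto\sum_j\phi(y_j)$. If $\phi$ is $C^1$, this function has gradient $\sum_j\phi'(y_j)p_jq_j^\top$.
\item Weyl's inequality: $y_{i+j-1}(X+Z)\leq y_i(X)+y_j(Z)$.
\item Von Neumann's inequality: $\Tr XZ\leq\sum_jy_j(X)y_j(Z)$.
\end{enumerate}
Weyl's inequality gives $y_{j+1}(X+vb^\top)\leq y_j(X)$, and hence
\begin{equation}
\Delta_+(X+vb^\top)\leq\Delta_+(X)+\ln\bigl(\max\{1,\|X\|\}+\|v\|\|b\|\bigr).
\label{eq:rankone}
\end{equation}
Since $y^2-\psi_+(y)$ is convex, so is $\|Y\|_F^2-\Delta_+(Y)$. For a random matrix $\Xi$ of mean zero, Jensen's inequality then gives
\begin{equation}
\EE\,\Delta_+(X+\Xi)\leq\Delta_+(X)+\EE\|\Xi\|_F^2 .
\label{eq:smooth}
\end{equation}

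Suppose $Y$ is a stationary point of $\sum_j\phi(y_j)$ on the feasible set, and put $\mu_j=\phi'(y_j)$. There is a diagonal matrix $G$ of Lagrange multipliers $g_i$ such that
\begin{equation}
\Gamma:=\sum_j\mu_jp_jq_j^\top=C^{1/2}G,\qquad
R:=\Gamma^\top Y=\sum_j\mu_jy_jq_jq_j^\top=tGA .
\label{eq:stat}
\end{equation}
In particular $R_{ii}=tg_i$. For $\phi=\psi$ we have $\mu_jy_j=1-y_j^{-2}$, so
\begin{equation}
tGA=I-M/t^2,\qquad E=t^2(N-t\Tr G).
\label{eq:statpsi}
\end{equation}
If $G$ is positive definite, $A$ is similar to $G^{-1/2}RG^{-1/2}/t$. In that case $A$ is stable exactly when $R$ is positive definite.

\subsection{On the reciprocity temperature}

\emph{Proof of Theorem~\ref{th:rec}.} The function $\Delta_+$ is continuous and diverges as $\|Y\|\to\infty$, so it has a feasible minimizer. Let $Y$ be any minimizer. In Eq.~(\ref{eq:stat}) all $\mu_j\geq0$, so all $g_i\geq0$. We show that $J=\{i:g_i=0\}$ is empty.

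The kernel of $\Gamma$ is the coordinate subspace $\mathbb R^J$. It is also the span of those $q_j$ with $y_j\leq1$. For $x\in\mathbb R^J$ we therefore have $\|Yx\|\leq\|x\|$ and $tGAx=Rx=0$, and the latter means $Ax\in\mathbb R^J$.

As $t>t_*$, we can choose $H$ so that $B=(HCH)^{1/2}$ has $B_{ii}<th_i$ for all $i$. Suppose $J\neq\emptyset$, and form the principal submatrices $X=t(HA)_{JJ}$ and $Q=(B^{-2})_{JJ}$. For $x\in\mathbb R^J$,
\[
x^\top X^\top QXx=t^2x^\top A^\top C^{-1}Ax=\|Yx\|^2\leq\|x\|^2 .
\]
So $Q^{1/2}X$ is a contraction, and $\Tr X\leq\Tr Q^{-1/2}$. For each unit eigenvector $x\in\mathbb R^J$ of $Q$, Jensen's inequality gives $(x^\top B^{-2}x)^{-1/2}\leq x^\top Bx$. Summing over an orthonormal eigenbasis,
\[
t\sum_{i\in J}h_i=\Tr X\leq\Tr Q^{-1/2}\leq\sum_{i\in J}B_{ii},
\]
which contradicts the choice of $H$.

Thus $G$ is positive definite and $\Gamma$ is invertible. All $y_j$ exceed $1$, the matrix $R$ is positive definite, $A$ is stable, and $\Delta(Y)=\Delta_+(Y)$. Since $\Delta\geq\Delta_+$ everywhere, we conclude:
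\begin{equation}
\text{for $T>T^*$, the optimal networks are exactly the feasible minimizers of $\Delta_+$.}
\label{eq:relax}
\end{equation}
Equation~(\ref{eq:rec}) is read off from Eq.~(\ref{eq:statpsi}).

Conversely, take a stable stationary point of $F$ with all $\langle x_i^2\rangle<t^2$. By Eq.~(\ref{eq:statpsi}), $G$ is positive definite. Hence so is $R$, and all $y_j>1$. Then $(GCG)^{1/2}=\sum_j\mu_jq_jq_j^\top$ has diagonal entries smaller than $R_{ii}=tg_i$. Taking $H=G$ in Eq.~(\ref{eq:tstar}) gives $t>t_*$. \hfill$\square$

If $C^{1/2}$ has constant diagonal, the inequality $\Tr(HCH)^{1/2}=\|C^{1/2}H\|_*\geq\Tr C^{1/2}H$ shows that $H=I$ is optimal in Eq.~(\ref{eq:tstar}). This gives the value of $t_*$ quoted in the main text.

Statement~(\ref{eq:relax}) lets us bound $\Delta_{\min}$ using any feasible trial matrix, even a singular or unstable one. We do so repeatedly.

\subsection{Rank reduction and the two-mode bound}

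The key step replaces many modes by one. The cost depends on the two largest singular values and only polynomially on the number of modes.

\begin{lemma}\label{lem:rank}
Let $u_1,\dots,u_N$ be unit vectors, and let $Z$ have rank $m\geq1$ and singular values $z_1\geq z_2\geq\cdots$. Put $\delta_i=u_i\cdot Ze_i$ and let $0<\eta\leq1$. There are random vectors $v,b$ whose errors $f_i=\delta_i-(u_i\cdot v)b_i$ satisfy
\begin{equation}
\EE f=0,\qquad \EE\|f\|^2\leq\eta^2,\qquad
\EE\|v\|^2\|b\|^2\leq\bigl(13\,m^2z_1\max\{1,z_2\}/\eta\bigr)^2 .
\label{eq:lemma}
\end{equation}
Moreover, if $\delta_i\geq\delta>0$ for all $i$, then
\begin{equation}
\sqrt\PP\leq208\,m^2\,\frac{z_1}{\delta}\max\Bigl\{1,\frac{z_2}{\delta}\Bigr\}.
\label{eq:Pbound}
\end{equation}
\end{lemma}

\emph{Proof.} Write $Z=\sum_{j\leq m}z_jp_jq_j^\top$, and set
\[
\alpha_i=z_1\,u_i\cdot p_1,\qquad
\beta_i=\Bigl[\sum_{j=2}^m z_j^2(u_i\cdot p_j)^2\Bigr]^{1/2}\leq z_2,\qquad
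\ell_i=\sum_{j=1}^m(q_j\cdot e_i)^2 .
\]
Then $\sum_i\ell_i=m$, and $\delta_i^2\leq(\alpha_i^2+\beta_i^2)\ell_i$ by Cauchy--Schwarz. Let $\omega_2,\dots,\omega_m$ be independent and uniform on $[-1/(2\sqrt m),1/(2\sqrt m)]$, and put
\[
v=z_1p_1+\sum_{j=2}^m\omega_jz_jp_j,\qquad \xi_i=u_i\cdot v,\qquad
\nu=\frac{\eta^2}{8m^2\max\{1,z_2\}^2}.
\]
Since $\|\omega\|\leq\frac12$, we have $\|v\|^2\leq\frac54z_1^2$ and $|\xi_i-\alpha_i|\leq\beta_i/2$. We define $b_i$ in two cases.

If $|\alpha_i|\geq\beta_i$, then $\xi_i^2\geq(\alpha_i^2+\beta_i^2)/8$. Set $b_i=\delta_i/\xi_i$, or $b_i=0$ if $\delta_i=0$. This gives $f_i=0$ and $b_i^2\leq8\ell_i$.

If $|\alpha_i|<\beta_i$, then $\delta_i^2\leq2\beta_i^2\ell_i$. Some $\omega_j$ enters $\xi_i$ with a coefficient of modulus at least $\beta_i/\sqrt m$, so $\xi_i/\beta_i$ has a density bounded by $m$. Let $\chi_i$ be the indicator of the event $|\xi_i|\geq\nu\beta_i$. Its mean satisfies $\bar\chi_i\geq1-2m\nu\geq\frac12$. Set $b_i=\delta_i/(\bar\chi_i\xi_i)$ on this event and $b_i=0$ otherwise. Then $f_i=\delta_i(1-\chi_i/\bar\chi_i)$ has mean zero, and
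\[
\EE f_i^2=\delta_i^2\,\frac{1-\bar\chi_i}{\bar\chi_i}\leq8m\nu z_2^2\ell_i,\qquad
\EE b_i^2\leq8\ell_i\int_{|x|\geq\nu}\frac{m\,dx}{x^2}=\frac{16m\ell_i}{\nu}.
\]

Summing over all $i$ gives $\EE\|f\|^2\leq8m^2\nu z_2^2\leq\eta^2$ and $\EE\|b\|^2\leq16m^2/\nu$. Since $\frac54\cdot16\cdot8<13^2$, Eq.~(\ref{eq:lemma}) follows.

For Eq.~(\ref{eq:Pbound}), rescale $Z$ so that $\delta=1$, and take $\eta=\frac14$. By Markov's inequality some outcome has both $\|f\|\leq\frac12$ and $\|v\|\|b\|\leq104\,m^2z_1\max\{1,z_2\}$. For this outcome $(u_i\cdot v)b_i\geq\frac12$ for all $i$, so $\sqrt\PP\leq2\|v\|\|b\|$. \hfill$\square$

\emph{Proof of Theorem~\ref{th:two}.} Let $Y$ be optimal, so that all $y_j>1$. Split it as $Y=Y_0+Z$ with $Z=\sum_{j\leq k}y_jp_jq_j^\top$, and apply Lemma~\ref{lem:rank} with $\eta=1$. The random matrix
\[
Y'=Y_0+\Xi+vb^\top,\qquad \Xi=\sum_if_iu_ie_i^\top,
\]
has $u_i\cdot Y'e_i=u_i\cdot Ye_i$, so it is feasible. Also $\EE\,\Xi=0$ and $\|\Xi\|_F=\|f\|$. By Eqs.~(\ref{eq:relax}), (\ref{eq:rankone}), (\ref{eq:smooth}) and the concavity of the logarithm,
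\[
\Delta_+(Y)\leq\EE\,\Delta_+(Y')\leq\Delta_+(Y_0)+1+\ln(y_1+1+13k^2y_1y_2)
\leq\Delta_+(Y_0)+1+\ln(14k^2y_1y_2).
\]
On the other hand, Eq.~(\ref{eq:psi}) gives
\[
\Delta_+(Y)\geq\Delta_+(Y_0)+\ln(y_1y_2)-1+\sum_{j=3}^k\psi(y_j).
\]
As $2+\ln14<5$, this proves Eq.~(\ref{eq:two}).

The case $k=3$ gives $\ln y_3<8$, which is the bound on $\epsilon_3$. The case $k=N$ gives $\sum_{j\geq3}(1-y_j^{-2})^2\leq8\ln N+20$. Since $N-2E/T=\sum_j(1-y_j^{-2})$, Eq.~(\ref{eq:gas}) follows by Cauchy--Schwarz.

It remains to show that $y_2$ can be arbitrarily large. Fix $y>1$, set $t=y\sqrt{2/N}$ and let $N\to\infty$. The matrix $C_0$ with entries $\cos(\pi(i-j)/N)$ has two nonzero eigenvalues, both equal to $N/2$. The columns $\bar u_i$ of $C_0^{1/2}$ are unit vectors in a plane, at angles $\pi i/N$, and the diagonal of $C_0^{1/2}$ is $\sqrt{2/N}<t$. Choose a positive definite $C$ with unit diagonal, so close to $C_0$ that $T>T^*$ and $\|C^{1/2}-C_0^{1/2}\|\leq1/N$.

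Let $Y$ be optimal. The feasible trial matrix $tC^{1/2}$ shows that
\begin{equation}
2\psi(\sqrt{y_1y_2})+\tfrac12(y_1^{-1}-y_2^{-1})^2=\psi(y_1)+\psi(y_2)\leq2\psi(y)+o(1).
\label{eq:ring}
\end{equation}
In particular $y_1$ is bounded. Let $Z=\Pi Y$, where $\Pi$ projects onto the plane. With $\ell_i$ as in the lemma, $(1-o(1))t\leq\bar u_i\cdot Ze_i\leq\|Z^\top\bar u_i\|\sqrt{\ell_i}$. Hence, for some angle $\varphi$,
\[
2+o(1)\geq\sum_i\frac{t^2}{y_1^2\cos^2(\pi i/N-\varphi)+y_2^2\sin^2(\pi i/N-\varphi)}
=\frac{2y^2}{y_1y_2}+o(1),
\]
where the last step evaluates a Riemann sum. Together with Eq.~(\ref{eq:ring}) this forces $y_1,y_2\to y$. \hfill$\square$

\subsection{On the free-energy formula}

\emph{Proof of Theorem~\ref{th:free}.} Let $v$ attain the minimum in Eq.~(\ref{eq:P}), and put $b_i=t/(u_i\cdot v)$. The matrix $vb^\top$ is feasible, so for $T>T^*$
\begin{equation}
\Delta_{\min}\leq\psi_+(t\sqrt\PP).
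\label{eq:upper}
\end{equation}
This gives the upper bound in (b).

For the lower bound let $Y$ be optimal, and put $\theta=(1+t/\rho)/2>1$. Let $k$ be the number of singular values above $\theta$, and let $Y_0=\sum_{j>k}y_jp_jq_j^\top$. With $\Pi$ the projection onto the given subspace, put $Z=Y-(I-\Pi)Y_0$. This matrix has rank at most $k+r$ and singular values $z_j\leq y_j+\theta\leq(1+\theta)y_j$. Also $u_i\cdot Ze_i\geq t-\rho\theta=(t-\rho)/2$. Equation~(\ref{eq:Pbound}) therefore gives $\sqrt\PP\leq K(k+1)^2(r+1)^2y_1y_2$. By Eq.~(\ref{eq:psi}),
\begin{equation}
\Delta_{\min}\geq\ln(y_1y_2)-1+(k-2)\psi(\theta).
\label{eq:lower}
\end{equation}
Since $k\psi(\theta)-2\ln(k+1)$ is bounded below, (b) follows.

Part (a) is equivalent to $|\Delta_{\min}-\ln(t\sqrt\PP)+\frac12|\leq K/t$. On a bounded range of $T\geq T_0$ this follows from (b) with $r=0$ and $\rho=1$, because the constants above are locally bounded for $t>1$.

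For $t\geq4$ repeat the argument with $\theta=2$ and $Z=Y-Y_0$. Now $z_j\leq y_j$ and $u_i\cdot Ze_i\geq t/2$, so $t\sqrt\PP\leq416k^2y_1\max\{1,2y_2/t\}$. Combining this with Eq.~(\ref{eq:lower}) and $\Delta_{\min}\leq\ln(t\sqrt\PP)$, we find
\[
\min\{y_2,t/2\}\leq416\,e\,k^2e^{-(k-2)\psi(2)}\leq K_0
\]
for an absolute constant $K_0$. So $y_2\leq K_0$ whenever $t>2K_0$. Feasibility implies
\begin{equation}
y_1(u_i\cdot p_1)(q_1\cdot e_i)\geq t-y_2\qquad\text{for all }i.
\label{eq:signs}
\end{equation}
Dividing by $u_i\cdot p_1$, squaring and summing gives $y_1\geq(t-K_0)\sqrt\PP$. With Eq.~(\ref{eq:upper}),
\[
\ln(1-K_0/t)\leq\Delta_{\min}-\ln(t\sqrt\PP)+\tfrac12\leq\frac1{2t^2},
\]
which completes the proof. \hfill$\square$

\subsection{On the discontinuous transitions}

For homogeneous inputs every function of $C$ has constant diagonal. Thus a function $Y$ of $C$, with eigenvalues $y_j$, is feasible exactly when $\sum_j\sqrt{\lambda_j}\,y_j=Nt$. For any feasible $Y$, von Neumann's inequality gives
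\begin{equation}
\sum_j\sqrt{\lambda_j}\,y_j\geq\Tr C^{1/2}Y=Nt .
\label{eq:trace}
\end{equation}

\emph{Proof of Theorem~\ref{th:jump}(a).} For $0<g<\psi'(\sqrt3)/\sqrt\kappa$, define $y_j^g\in(1,\sqrt3)$ by $\psi'(y_j^g)=g\sqrt{\lambda_j}$. Let $Y_g$ be the function of $C$ with these eigenvalues. It is feasible at
\[
\tau=\frac1N\sum_j\sqrt{\lambda_j}\,(y_j^g-1).
\]
This expression increases continuously from zero with $g$. Because $\psi''\leq2$ and $\sum_j\lambda_j=N$, it is at least $g/2$. As $\psi'(\sqrt3)>1/3$, the stated range of $\tau$ is covered.

The matrix $Y_g$ satisfies Eq.~(\ref{eq:stat}) with $G=gI$, and its $A$ is symmetric and positive definite. Near the values $y_j^g$, the function $\psi$ agrees with an even strongly convex function. So $Y_g$ is a strict local minimum. Since $\Delta_+$ is convex on the ball $\|Y\|\leq\sqrt3$, it is also the only feasible minimizer of $\Delta_+$ in that ball.

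On $(1,\sqrt3]$ the ratio $\psi(y)/(y-1)^2$ decreases, because $\psi''$ does, and it exceeds $1/3$ at $\sqrt3$. Cauchy--Schwarz then gives $\Delta(Y_g)\geq N\tau^2/3$. On the other hand, $I+vb^\top$ is feasible when $v$ attains $\PP$ and $b_i=\tau/(u_i\cdot v)$. By Eqs.~(\ref{eq:Prange}) and (\ref{eq:rankone}),
\begin{equation}
\Delta_{\min}\leq\ln(1+N\tau).
\label{eq:droplet}
\end{equation}
This proves Eq.~(\ref{eq:gap}). \hfill$\square$

\emph{Proof of Theorem~\ref{th:jump}(b).} Constants here may depend on $\kappa$. Note that $\kappa^{-1/2}\leq t_*\leq1$. Restrict to $0<\tau\leq\tau_1=\sqrt{\ln N/N}$. Since $g\leq2\tau$, expansion around $y=1$ gives, uniformly,
\begin{equation}
g=(2+o(1))\tau,\qquad\Delta(Y_g)=(1+o(1))N\tau^2 .
\label{eq:branch}
\end{equation}

We claim that any optimal $Y\neq Y_g$ has $y_1>L:=\sqrt{N\ln N}/(8\sqrt\kappa)$. We already know that $y_1>\sqrt3$. By Eq.~(\ref{eq:trace}),
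\[
\Delta(Y)-gNt\geq\sum_j\bigl[\psi(y_j)-g\sqrt{\lambda_j}\,y_j\bigr],
\]
with equality for $Y_g$. On $(0,\sqrt3]$ the $j$th bracket is smallest at $y_j^g$, where it is negative. On $[\sqrt3,L]$ it is concave. For large $N$ it is positive at both ends of this interval, since $g\sqrt{\lambda_j}\to0$ and $g\sqrt{\lambda_j}\,L\leq\frac14\ln N$. Hence $\sqrt3<y_1\leq L$ would give $\Delta(Y)>\Delta(Y_g)$, and the claim follows.

For an optimal $Y$ with $y_1\geq L$, Eq.~(\ref{eq:droplet}) yields
\[
\ln L-\tfrac12+\sum_{j\geq2}\psi(y_j)\leq\Delta(Y)\leq\ln(1+N\tau_1).
\]
Thus $\Delta(Y)=(\frac12+o(1))\ln N$ and $\sum_{j\geq2}\psi(y_j)\leq K$. Exactly one mode is condensed, and $Nt^2-E=O(\sqrt N)$ by Eq.~(\ref{eq:psi}).

Consider the set of $\tau\in(0,\tau_1]$ at which $Y_g$ is optimal, and the set at which some optimum has $y_1\geq L$. These two sets cover the interval. Both are relatively closed, because optimal matrices are bounded and their limits are optimal. By Eq.~(\ref{eq:branch}) the first contains all small $\tau$ and the second contains $\tau_1$. So they meet at some $\tau_d$, where $N\tau_d^2=(\frac12+o(1))\ln N$. By Eq.~(\ref{eq:statpsi}) the branch there has
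\[
Nt^2-E=t^3Ng=(1+o(1))\,t_*^3\sqrt{2N\ln N}.
\]
The energy of an optimal network is nondecreasing in $T$, and its one-sided limits at $T_d$ are energies of networks optimal at $T_d$. This proves Eq.~(\ref{eq:jump}). \hfill$\square$

\emph{Proof of Theorem~\ref{th:uniform}.} Here $\lambda_1=1+(N-1)c$ and $\lambda_2=\dots=\lambda_N=1-c$. Minimize $\sum_j\psi(y_j)$ over all positive vectors $y$, ordered or not, subject only to $\sum_j\sqrt{\lambda_j}\,y_j\geq Nt$. Since $t>t_*$, the only unconstrained critical point $(1,\dots,1)$ is excluded. At every minimizer the constraint is therefore tight, and $\psi'(y_j)=g\sqrt{\lambda_j}$ with $g>0$.

The coordinate $y_1$ is the largest, since otherwise an exchange would give a minimizer with slack. Strict concavity forbids two coordinates above $\sqrt3$. Hence $y_2=\dots=y_N\in(1,\sqrt3)$. The function of $C$ with these eigenvalues is feasible and permutation-symmetric, and by Eq.~(\ref{eq:trace}) it is optimal.

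These stationary points form a curve parametrized by $y_1>1$, along which
\[
N\sqrt{\lambda_1}\,\frac{dt}{dy_1}=\lambda_1+(N-1)\lambda_2\frac{\psi''(y_1)}{\psi''(y_2)} .
\]
The second-order condition for a minimum requires the right side to be nonnegative. As $N\to\infty$ we have $y_2\to1$ uniformly on the curve. So the right side divided by $N$ tends uniformly to $c+(1-c)\psi''(y_1)/2$. Its least value is $c-(1-c)/24$, attained at $y_1=\sqrt6$.

If $c>1/25$, each $t$ has a single stationary point on the curve, and it varies continuously. If $c<1/25$, the value $y_1=\sqrt6$ is never optimal. Yet the optimal $y_1$ tends to $1$ as $t\downarrow t_*$ and to infinity as $t\to\infty$, so two minimizers coexist at some $t$. They have different $y_2$, hence different $g$, and hence different energies by Eq.~(\ref{eq:statpsi}). \hfill$\square$

\subsection{Construction of the local minima}

\emph{Proof of Theorem~\ref{th:minima}.} Choose $1<\theta<\theta'<\min\{t,\sqrt3\}$, depending only on $T$. Let $\Omega$ be the set of feasible $Y$ with $y_2<\theta'$. On $\Omega$ the singular value $y_1\geq t$ is simple. Write $a_i=u_i\cdot p_1$ and $b_i=q_1\cdot e_i$, so that $\|b\|=1$. By Eq.~(\ref{eq:signs}), $a_i$ and $b_i$ are nonzero and have the same sign. Their sign pattern $\pm\sigma$ is locally constant, so it splits $\Omega$ into relatively open and closed pieces $\Omega_\sigma$. On $\Omega_\sigma$,
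\begin{equation}
y_1\geq(t-\theta')\sqrt{\PP_\sigma}\geq(t-\theta')\sqrt N .
\label{eq:y1}
\end{equation}
The $u_i$ are linearly independent, so every $\PP_\sigma$ is finite. As in Eq.~(\ref{eq:upper}), $\Omega_\sigma$ contains a rank-one matrix with $y_1=t\sqrt{\PP_\sigma}$.

Let $h$ be a nondecreasing $C^1$ function on $[0,\theta')$ that vanishes on $[0,\theta]$ and diverges at $\theta'$. The function $\Delta_++\sum_{j\geq2}h(y_j)$ has compact sublevel sets in $\Omega_\sigma$. Let $Y$ minimize it there. Since $y_1$ is separated from the other singular values, Eq.~(\ref{eq:stat}) holds with $\mu_1=\psi'(y_1)>0$ and $\mu_j=\psi_+'(y_j)+h'(y_j)\geq0$ for $j\geq2$. We will show that the barrier $h$ is inactive.

The diagonal of $R$ reads
\[
tg_i=\mu_1y_1b_i^2+\sum_{j\geq2}\mu_jy_j(q_j\cdot e_i)^2 .
\]
Hence $g_i>0$. Moreover $\sum_j\mu_j(q_j\cdot e_i)^2\leq\|\Gamma e_i\|=g_i$ by Cauchy--Schwarz, and $\mu_1y_1<1$. It follows that
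\begin{equation}
\frac{\mu_1y_1b_i^2}{t}\leq g_i\leq\frac{b_i^2}{t-\theta'} .
\label{eq:g}
\end{equation}
Now $\mu_2^2\leq\|\Gamma\|_F^2=\sum_ig_i^2$, whereas $y_2\geq\theta$ would give $\mu_2\geq\psi'(\theta)$. Therefore $y_2<\theta$ provided that
\begin{equation}
\sum_ib_i^4<(t-\theta')^2\psi'(\theta)^2 .
\label{eq:deloc}
\end{equation}

If $T\geq36$, take $\theta=1.5$ and $\theta'=1.52$. Then $\psi'(\theta)=1/2.7$ and $t-\theta'>2.7$, so Eq.~(\ref{eq:deloc}) holds because $\|b\|=1$.

For general $T>2$ use $C^{1/2}Gq_1=\mu_1p_1$, which gives $\lambda_N\sum_ig_i^2b_i^2\leq\mu_1^2$. By Cauchy--Schwarz and Eqs.~(\ref{eq:g}) and (\ref{eq:y1}),
\[
\sum_ib_i^4\leq\Bigl(\sum_ib_i^6\Bigr)^{1/2}\leq\frac{t}{y_1\sqrt{\lambda_N}}\leq\frac{t}{(t-\theta')\sqrt{N\lambda_N}} .
\]
So Eq.~(\ref{eq:deloc}) holds once $N\lambda_N$ is large.

In either case the barrier vanishes near $Y$. Since $G$ is positive definite, all $\mu_j>0$. Hence all $y_j>1$ and $A$ is stable. Near $Y$ the minimized function equals $\Delta$, so $Y$ is a local minimum of $F$. The vector $q_1$ is the eigenvector of $M$ for $\epsilon_1$. Equation~(\ref{eq:local}) follows from Eq.~(\ref{eq:y1}) and $\psi(y_1)\leq\Delta\leq\psi(t\sqrt{\PP_\sigma})$.

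Finally let $T\geq36$ and $i\neq j$. We have $|tw_{ij}-y_1a_ib_j|\leq y_2<1.5$. The numbers $y_1a_ib_j$ and $y_1a_jb_i$ both have sign $\sigma_i\sigma_j$, and their product is at least $(t-y_2)^2>1.5^2$. So one of $w_{ij}$, $w_{ji}$ has sign $\sigma_i\sigma_j$. The other does too, because $g_iw_{ij}=g_jw_{ji}$. \hfill$\square$

For uniform inputs with $0<c<1$ we have $a^\top C^{-1}a\geq\sum_i(a_i-\bar a)^2$, where $\bar a$ is the mean of the $a_i$. In one of the two camps, $(a_i-\bar a)^2\geq a_i^2$ for every $i$. If both camps have at least $N/4$ units, Cauchy--Schwarz on that camp gives $\PP_\sigma\geq N^2/16$, while $\PP\leq N/c$. All but an exponentially small fraction of the patterns are of this kind. This proves the statement after Theorem~\ref{th:minima}.

\subsection{On the computational threshold}

Part (a) uses Gaussian randomization of a convex relaxation, an idea used for related problems in Refs.~\cite{Luo,Karnin}. The idea in part (b) of encoding a sign-symmetric satisfiability problem by vectors that a hyperplane must avoid is due to Karnin \emph{et al.}~\cite{Karnin}. Constants in this section may depend on $T$. The first term of Eq.~(\ref{eq:Delta}) is computable in polynomial time, so we work with $\Delta_{\min}$.

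\emph{Proof of Theorem~\ref{th:hard}(a).} Let $\tilde\psi$ equal $\psi_+$ on $[0,\sqrt3]$ and continue along the tangent line beyond $\sqrt3$. Then $\tilde\Delta=\sum_j\tilde\psi(y_j)$ is convex and at least $\Delta_+$. Define
\[
D=\min_{\Lambda=1,2,4,\dots}\Bigl[\ln\Lambda+\min\bigl\{\tilde\Delta(Y-Z):\ Y\text{ feasible},\ \|Z\|_*\leq\Lambda\bigr\}\Bigr].
\]
We show that $D-K\leq\Delta_{\min}\leq D+\frac12\ln N+K$.

For the first inequality, take an optimal $Y$ and let $Z$ consist of its $k$ modes with $y_j>\sqrt3$. If $k=0$, use $\Lambda=1$. Otherwise these modes contribute at least $\ln y_1-\frac12+(k-1)\psi(\sqrt3)\geq\ln(ky_1)-K$ to $\Delta$, while $\|Z\|_*\leq ky_1$. So $D\leq\Delta_{\min}+K$.

By Eqs.~(\ref{eq:upper}) and (\ref{eq:Prange}) it follows that $D\leq\ln N+K$. Hence the minimum defining $D$ has $\Lambda\leq KN$, and $X=Y-Z$ has $\|X\|\leq K\ln N$. Computing $D$ to within $1$ thus takes $O(\ln N)$ convex minimizations. Each has a polynomially bounded Lipschitz constant and is over a product of two balls of polynomial radius, one of them in the feasible affine space. This takes polynomial time~\cite{GLS}.

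For the second inequality, write the minimizing $Z$ as $\sum_jz_jp_jq_j^\top$. Let $v=\sum_j\sqrt{z_j}\,\omega_jp_j$ with independent standard normal $\omega_j$. Put $b_i=(u_i\cdot Ze_i)/(u_i\cdot v)$, or $b_i=0$ if the numerator vanishes. Then $X+vb^\top$ is feasible. By Cauchy--Schwarz, $b_i^2\leq\ell_i/\gamma_i^2$, where each $\gamma_i$ is standard normal and the numbers $\ell_i=\sum_jz_j(q_j\cdot e_i)^2$ sum to at most $\Lambda$.

With probability at least $3/4$, all $|\gamma_i|\geq1/(4N)$. The expectation of $\gamma_i^{-2}$ restricted to that range is at most $4N$, and $\EE\|v\|^2\leq\Lambda$. By Markov's inequality some outcome has $\|b\|^2\leq16N\Lambda$ and $\|v\|^2\leq4\Lambda$. Equations~(\ref{eq:relax}) and (\ref{eq:rankone}) now give
\[
\Delta_{\min}\leq\tilde\Delta(X)+\ln\bigl(K\ln N+8\sqrt N\Lambda\bigr)\leq D+\tfrac12\ln N+K .
\]
This proves (a). \hfill$\square$

\emph{Proof of Theorem~\ref{th:hard}(b).} It is NP-complete to decide whether $n$ vertices can be colored with two colors so that no triple in a given list is monochromatic~\cite{Lovasz}. Adding isolated vertices, we may assume that $n$ is large.

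Form a list of at most $n^3$ pairs $(i,f)$ with $f\in\mathbb Z^n$. It contains $(i,e_j)$ for all $i\neq j$. It also contains $(i,e_i+e_j+e_k)$ for each triple $i<j<k$ of the instance. Let $L=n^h$, where $h\geq1$ is a fixed integer. For every pair take the vectors
\begin{equation}
2e_i+(l/L)f,\qquad l=-L,\dots,L,
\label{eq:fan}
\end{equation}
whose norms lie in $[1,4]$. Normalize each of them, approximate it within $1/(2L^2)$ by a rational vector of norm less than $1$, and repeat it $n$ times. Call the results $d_1,\dots,d_N$. Then $L\leq N\leq3n^4L$.

Let $C$ have unit diagonal and off-diagonal entries $d_\alpha\cdot d_\beta$. It is the Gram matrix of the independent unit vectors $u_\alpha=(d_\alpha,\eta_\alpha e_\alpha)\in\mathbb R^{n+N}$, where $0<\eta_\alpha\leq1/L$. Each $u_\alpha$ is within $2/L$ of the normalized vector~(\ref{eq:fan}) it came from. Projecting onto the span of the $u_\alpha$ shows that we may compute $\PP$, and check the hypothesis of Theorem~\ref{th:free}(b), in this larger space. For large $n$ that hypothesis holds with $r=n$ and $\rho=t/2$.

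We also need $T>T^*$. Because of the repetitions, the Gram matrix of the $d_\alpha$ has the form $C_0=C_1\otimes\mathbf 1\mathbf 1^\top$ with $\mathbf 1\in\mathbb R^n$. So the diagonal of $C_0^{1/2}$ is at most $n^{-1/2}$. Operator monotonicity of the square root gives $C^{1/2}\preceq C_0^{1/2}+I/L$. Thus $t_*\leq n^{-1/2}+1/L<t$ for large $n$.

Suppose that $\sigma\in\{\pm1\}^n$ is a valid coloring. Then $|f\cdot\sigma|=1$ for every pair. The vector $v=(\sigma/\sqrt n,0)$ has $|u_\alpha\cdot v|\geq1/(4\sqrt n)-2/L\geq1/(5\sqrt n)$ for all $\alpha$. Hence $\PP\leq25nN$.

Suppose instead that there is no valid coloring. Let $x$ consist of the first $n$ coordinates of any unit vector $v$. Some pair must satisfy $|f\cdot x|\geq2|x_i|$. Otherwise the pairs $(i,e_j)$ would force all the $x_i$ to be nonzero, with $|x_j|>|x_i|/2$, and a triple monochromatic for the signs of $x$ would give $|f\cdot x|>2|x_i|$. For that pair, $2x_i+z\,f\cdot x$ vanishes at some $z\in[-1,1]$. The nearest grid point $l/L$ gives $|u_\alpha\cdot v|\leq3/L$. Hence $\PP\geq L^2/9$.

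By Theorem~\ref{th:free}(b), the two cases give respectively
\[
\Delta_{\min}\leq\tfrac12\ln N+K\ln n
\qquad\text{and}\qquad
\Delta_{\min}\geq\ln N-K\ln n,
\]
with $K$ independent of $h$. Since $\ln n\leq(\ln N)/h$, a large enough fixed $h$ makes the gap exceed $(1-\zeta/2)\frac12\ln N$. An interval of the stated length therefore decides the coloring instance. So does a network within the stated distance of the optimum, since its free energy can be evaluated in polynomial time. \hfill$\square$

\end{document}
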